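\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\back}{\mathrm{Back}}
\newcommand{\defeq}{\triangleq}
\newcommand{\reach}{\to^{*}}
\newcommand{\wtrans}[1]{\xRightarrow{#1}}
\newcommand{\ftrans}[1]{\xRightarrow{#1\rangle}}
\newcommand{\cec}{\mathrel{\langle C_1 E C_2\rangle}}
\newcommand{\preduc}{\approxeq}

\title{On the Decidability of Parametric Polyhedral Equivalence:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
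\maketitle

\begin{abstract}
We give a short proof of a theorem of Amat, Dal Zilio and Le Botlan:
parametric polyhedral equivalence between labeled Petri nets, with constraints
written in Presburger arithmetic, is decidable. The original proof invokes the
decidability of semilinearity for reachability sets and the flatness of nets
with a semilinear state space. Ours needs neither result, nor the decidability
of reachability.

The new step is a test for whether a given Presburger set is exactly the state
space of a net. It reduces this question to mutual reachability, for which we
include a complete construction. The only results that the decidability proof
takes for granted are Dickson's lemma, Euler's theorem on closed walks, and the
classical theorems of Presburger and of Ginsburg and Spanier. Combined with
known complexity bounds, the same algorithm runs in elementary time.
\end{abstract}

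\noindent\textbf{Keywords:} Petri nets, Polyhedral abstraction, Presburger
arithmetic, Mutual reachability

\section{Introduction}

A polyhedral reduction replaces a Petri net $N_1$ by a net $N_2$ together with
a Presburger formula $E$, from which the reachable markings of $N_1$ can be
recovered once those of $N_2$ are known~\cite{counting,fi2022}. In order to
verify reduction rules automatically, Amat, Dal Zilio and Le
Botlan~\cite{source} introduced a \emph{parametric} equivalence, written
$(N_1,C_1)\preduc_E(N_2,C_2)$, where the initial markings range over Presburger
sets $C_1$ and $C_2$. Their main theorem states that this equivalence is
decidable, for arbitrary labeled nets and arbitrary Presburger formulas $C_1$,
$C_2$ and $E$. The purpose of this paper is to prove that theorem by simple
means.

The difficulty lies in the silent transitions, which can be fired any number of
times. The proof in~\cite{source} first decides whether the silent state spaces
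are semilinear, by the theorem of Hauschildt~\cite{hauschildt} and
Lambert~\cite{lambert}. If they are, Leroux's flatness theorem~\cite{flat}
ensures that they can be computed by acceleration~\cite{accel}. The literature
offers two ways to lighten this argument. One is the newer algorithm for
semilinearity of Guttenberg, Raskin and Esparza~\cite{geometry}. The other,
which is the shortest route we know of, is to write down the only possible
candidate for each silent state space and to test it with the algorithm for
inclusion of a semilinear set in a reachability set that follows
from~\cite{flat}. Both ways still rest on the flatness theorem and on the
decidability of reachability. Recent work on semilinear
invariants~\cite{forward} also refers to~\cite{flat} for this inclusion test.

\subsubsection*{Description of our approach}

Testing that a set $S$ is \emph{included} in a state space is at least as hard
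as reachability, since $S$ may be a singleton. Testing \emph{equality} turns out
to be easier. We explain why for the set of markings that can reach a target
$I$; the forward problem is the same after reversing all arcs.

We may assume that $S$ contains $I$ and is closed under predecessors, as both
conditions are easy to check. Suppose first that $S$ is finite. Then every
marking of $S$ can reach $I$ exactly when every strongly connected component of
$S$ has an \emph{exit}, meaning a marking that belongs to $I$ or has a step
into another component of $S$. This fails when $S$ is infinite, because a run
may cross infinitely many components without meeting $I$. To repair it, we
write $S$ as a union of linear sets and take components \emph{up to the
periods} of each linear set: we add transitions that consume these periods. By
Dickson's lemma, a run can no longer change component forever. The same device,
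used twice more, detects whether an exit can be reached. Everything is then
expressed in terms of mutual reachability, a relation that is effectively
Presburger for every net.

\subsubsection*{Outline and contributions}

Section~\ref{sec:prelim} gives the definitions. In Sect.~\ref{sec:encoding} we
reduce the equivalence to a question on silent transitions. The ideas of that
section come from~\cite[Sects.~4 and~5]{source}, and we prove again what we
use. In Sect.~\ref{sec:mutual} we compute mutual reachability. This result is
known, and our construction is that of Leroux~\cite{reversible,compiling},
which builds on a technique of Rackoff~\cite{rackoff}. Since we need
computability only, we can drop the size estimates and give a brief, full proof.

Our contribution is the test of Sect.~\ref{sec:test}, which replaces both the
semilinearity theorem and the flatness theorem. The closest work is that of
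Jan\v{c}ar and Leroux~\cite{homespace} on the home-space problem, which also
exploits the periods of linear sets through Dickson's lemma, but leads to
reachability queries. Transitions that consume periods are a standard
tool~\cite[Remark~3.1]{homespace}, and mutual reachability has been used before
to analyze bottom components~\cite{homestates,protocols}. We deduce the main
theorem in Sect.~\ref{sec:decidability}. There we also obtain an elementary
time bound by importing two complexity results. To our knowledge, the test and
this bound are new.

\section{Petri nets and parametric equivalence}
\label{sec:prelim}

In this section, we fix our notations and list the classical results that we
use.

\subsection{Petri nets}

A net $N=(P,T,\pre,\post)$ has finite sets of places $P$ and transitions $T$,
and two vectors $\pre(t),\post(t)\in\Nat^P$ for each $t\in T$. Markings are the
elements of $\Nat^P$. The \emph{displacement} of $t$ is
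$\Delta(t)\defeq\post(t)-\pre(t)$, and $\Delta$ extends additively to
sequences. There is a step $x\xrightarrow{t}y$, or simply $x\to y$, when
$x\geqslant\pre(t)$ and $y=x+\Delta(t)$. A \emph{run} is a finite sequence of
consecutive steps, and $\reach$ denotes reachability. Nets are
\emph{monotonic}: $x\reach y$ implies $x+v\reach y+v$ for all $v\in\Nat^P$.
Swapping $\pre$ and $\post$ gives the \emph{reversed} net, whose runs are those
of $N$ read backwards.

We write $x\sim y$ when $x$ and $y$ are \emph{mutually reachable}, that is
$x\reach y\reach x$. For a set of markings $I$, we put
$\back(I)\defeq\{x\mid\exists y\in I\,.\ x\reach y\}$.

\subsubsection*{Observable sequences}

In a labeled net, each transition is either silent or carries a letter of an
alphabet $\Sigma$. Only finitely many letters occur, so we take $\Sigma$
finite. For $\sigma\in\Sigma^*$, we write $m\wtrans{\sigma}m'$ if some run from
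$m$ to $m'$ spells $\sigma$ once its silent steps are erased. We write
$m\ftrans{\sigma}m'$ if, moreover, this run can be chosen not to end with a
silent step. Thus $\wtrans{\epsilon}$ is reachability by silent transitions,
whereas $\ftrans{\epsilon}$ is equality.

\subsection{Presburger sets}

A set or a relation is \emph{Presburger} if it is definable in the first-order
theory of $(\Nat,+,\leqslant)$. To \emph{compute} it means to compute a
defining formula. The truth of Presburger sentences is
decidable~\cite{presburger}. The step relation of a net is Presburger, and so
is the composition $R;R'$ (first $R$, then $R'$) of two Presburger relations.

For a finite set $V\subseteq\Nat^P$, let $V^*$ be the set of finite sums of
elements of $V$, including $0$. A set $b+V^*$ with $b\in\Nat^P$ is
\emph{linear}, with \emph{periods} $V$. Every Presburger set can be effectively
written as a finite union of linear sets~\cite{ginsburg}; we call such a union
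a \emph{presentation}. Dickson's lemma~\cite{dickson} says that every infinite
sequence $(u_n)$ in $\Nat^k$ has indices $m<n$ with $u_m\leqslant u_n$. Applied
to the coefficients of the periods, it gives:
\begin{equation}
\label{eq:dickson}
\text{every infinite sequence $(y_n)$ in $b+V^*$ has indices $m<n$ with
$y_n-y_m\in V^*$.}
\end{equation}

\subsection{Parametric equivalence}

The next two definitions are those of~\cite[Sect.~3]{source}. Let $N_1,N_2$ be
labeled nets with places $P_1,P_2$, let $C_i$ be a Presburger set of markings
of $N_i$, and let $E$ be a Presburger formula with free variables in
$P_1\cup P_2$. We write $m_1\equiv_E m_2$ when $m_1$ and $m_2$ agree on
$P_1\cap P_2$ and jointly satisfy $E$. We write $m_1\cec m_2$ when, in
addition, $m_1\in C_1$ and $m_2\in C_2$. Both relations are Presburger.

\begin{definition}[Coherent Net]
The pair $(N,C)$ is \emph{coherent} if, whenever $m\in C$ and
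$m\wtrans{\sigma}m'$, some $c\in C$ satisfies
$m\ftrans{\sigma}c\wtrans{\epsilon}m'$.
\end{definition}

\begin{definition}[Parametric $E$-Equivalence]
\label{def:equiv}
We have $(N_1,C_1)\preduc_E(N_2,C_2)$ when both pairs are coherent and the
following conditions hold, together with their \emph{mirror images}, in which
the two nets exchange roles:
\begin{description}
\item[(S1)] each $m_1\in C_1$ has some $m_2$ with $m_1\cec m_2$;
\item[(S2)] if $m_1\equiv_E m_2$ and $m_1\wtrans{\epsilon}m_1'$, then
$m_1'\equiv_E m_2$;
\item[(S3)] if $m_1\cec m_2$, $m_1\wtrans{\sigma}m_1'$ and
$m_1'\equiv_E m_2'$, then $m_2\wtrans{\sigma}m_2'$.
\end{description}
\end{definition}

\section{Presburger encoding of the equivalence}
\label{sec:encoding}

We show that the whole problem lies in the two \emph{silent relations}
\[
\tau_i^*\defeq\{(m,m')\mid m\in C_i\text{ and }m\wtrans{\epsilon}m'
\text{ in }N_i\},\qquad i=1,2.
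\]
They need not be Presburger in general. However, the equivalence leaves only
one possible value for each of them. Define the Presburger relation
\[
Q_1\defeq\{(m_1,m_1')\mid\exists m_2\,.\ m_1\cec m_2\ \wedge\
m_1'\equiv_E m_2\},
\]
and let $Q_2$ be its mirror image.

\begin{lemma}[Candidate Relations]
\label{lem:candidate}
If $(N_1,C_1)\preduc_E(N_2,C_2)$, then $\tau_1^*=Q_1$ and $\tau_2^*=Q_2$.
\end{lemma}

\begin{proof}
Conditions (S1) and (S2) give $\tau_1^*\subseteq Q_1$. Conversely, let $m_2$
witness that $(m_1,m_1')\in Q_1$. The mirror image of (S3), applied to the
empty run at $m_2$, gives $m_1\wtrans{\epsilon}m_1'$. The case of $Q_2$ is
symmetric.
\end{proof}

\begin{lemma}[Encoding]
\label{lem:encoding}
Given Presburger formulas for $\tau_1^*$ and $\tau_2^*$, one can decide whether
$(N_1,C_1)\preduc_E(N_2,C_2)$.
\end{lemma}

\begin{proof}
For $a\in\Sigma$, let $A_{i,a}$ be $\tau_i^*$ followed by one step of $N_i$
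labeled $a$. Put $B_{i,a}\defeq A_{i,a};\tau_i^*$ and
$B_{i,\epsilon}\defeq\tau_i^*$. These relations are Presburger. For $m\in C_i$,
the formula $A_{i,a}(m,m')$ says that $m\ftrans{a}m'$, and $B_{i,a}(m,m')$ says
that $m\ftrans{a}c\wtrans{\epsilon}m'$ for some $c\in C_i$. We check the
conditions of Definition~\ref{def:equiv} in the order below, treating mirror
images alike, and reject as soon as one fails.
\begin{itemize}
\item \emph{Coherence} holds if and only if $A_{i,a}\subseteq B_{i,a}$ for all
$a$. Necessity is the case $\sigma=a$ of the definition. Sufficiency is by
induction on $\sigma$, taking $c=m$ for the empty word. Let $m\in C_i$ and
$m\wtrans{\sigma}u\ftrans{a}u'\wtrans{\epsilon}m'$. By induction,
$m\ftrans{\sigma}c\wtrans{\epsilon}u$ with $c\in C_i$. Then
$(c,u')\in A_{i,a}\subseteq B_{i,a}$, so $c\ftrans{a}c'\wtrans{\epsilon}u'$
with $c'\in C_i$. Hence $m\ftrans{\sigma a}c'\wtrans{\epsilon}m'$.

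\item \emph{Condition} (S1) is a Presburger sentence. So is (S2), because it
suffices to require it of a single silent step.

\item \emph{Condition} (S3) for $|\sigma|\leqslant1$ is a Presburger sentence:
by coherence, $B_{i,\sigma}(m,m')$ is equivalent to $m\wtrans{\sigma}m'$ when
$m\in C_i$. Longer words follow by induction. Let $m_1\cec m_2$,
$m_1\wtrans{a\sigma}m_1'$ and $m_1'\equiv_E m_2'$. Coherence gives $c_1\in C_1$
with $m_1\wtrans{a}c_1\wtrans{\sigma}m_1'$, and (S1) gives $c_2$ with
$c_1\cec c_2$. Using (S3) for $a$ and then for $\sigma$, we get
$m_2\wtrans{a}c_2\wtrans{\sigma}m_2'$.\qedhere
\end{itemize}
\end{proof}

It remains to decide whether $\tau_i^*=Q_i$. Labels play no part in the next
two sections.

\section{Computing the mutual reachability relation}
\label{sec:mutual}

We fix a net $N$ and a bound $w\geqslant1$ on the entries of $\pre$ and
$\post$. Following Leroux~\cite{reversible,compiling}, we store in a finite
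graph the places that stay small along a cycle of markings. The other places
can be made large by a short run, after which they no longer block any
transition.

\begin{definition}[Reversible Unfolding]
A \emph{reversible unfolding}, or unfolding for short, is a set $J\subseteq P$
of \emph{free} places together with a finite nonempty graph $G$ such that:
\begin{itemize}
\item the vertices belong to $\Nat^{P\setminus J}$, and each edge is a step
$q\xrightarrow{t}q'$ of $N$ restricted to $P\setminus J$;
\item some closed walk $\gamma$ visits all vertices and edges and has
displacement $0$ in $\mathbb{Z}^P$.
\end{itemize}
\end{definition}

By Euler's theorem, $\gamma$ exists exactly when $G$ is strongly connected and
its edges admit positive integer multiplicities with total displacement $0$
and with equal inflow and outflow at each vertex. This is a Presburger
condition, so we can recognize unfoldings and compute one walk $\gamma$ for
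each. Every edge can be \emph{undone} by following the rest of $\gamma$. Hence
every walk can be undone by a walk that returns to its origin with the opposite
displacement.

We write $\bar x$ for the restriction of a marking $x$ to $P\setminus J$. When
a walk starting at $\bar x$ is fired from $x$, only a free place can block it.
We call $x$ \emph{$h$-large} if $x(p)\geqslant h$ for all $p\in J$.

\begin{lemma}[Connecting Large Markings]
\label{lem:connect}
From an unfolding $G$ one can compute a number $h_G$ and a Presburger relation
$R_G\subseteq{\reach}$ with the following property: if $x,y$ are $h_G$-large
and $G$ has a walk from $\bar x$ to $\bar y$ of displacement $y-x$, then
$(x,y)\in R_G$.
\end{lemma}

\begin{proof}
Let $\ell$ be the length of $\gamma$, and $\theta_1,\dots,\theta_r$ the simple
cycles of $G$. Simple paths and simple cycles have length at most $\ell$. Put
$h_G\defeq w\ell(r+4)$. Let $R_G$ consist of the pairs $(x,y)$ of $h_G$-large
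markings such that
\[
y-x=\Delta(\pi)+n_1\Delta(\theta_1)+\dots+n_r\Delta(\theta_r)
\]
for some simple path $\pi$ from $\bar x$ to $\bar y$ (empty if
$\bar x=\bar y$) and some $n_1,\dots,n_r\in\Nat$. This relation is Presburger.
It contains the required pairs, since a walk splits into a simple path and
simple cycles.

Given $(x,y)\in R_G$, we build a run that stays close to the segment $[x,y]$.
Rotate $\gamma$ so that it starts at $\bar x$, and splice $\theta_i$ into it.
The resulting closed walk $\gamma_i$ has length at most $2\ell$ and
displacement $\Delta(\theta_i)$. Let $n\defeq\max(1,n_1,\dots,n_r)$. In round
$s=0,\dots,n-1$, follow once each $\gamma_i$ such that
$\lfloor(s+1)n_i/n\rfloor>\lfloor sn_i/n\rfloor$. In round $s=n$, follow $\pi$.
The whole walk has displacement $y-x$.

At any moment of round $s$, the number of completed copies of $\gamma_i$ is
within $1$ of $sn_i/n$. So the current vector differs from $x+\frac sn(y-x)$,
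in each place, by at most $w\ell(r+3)$: we count $w\ell$ for each $\theta_i$,
$w\ell$ for $\frac sn\Delta(\pi)$, and $2w\ell$ for the walk in progress. All
points of the segment are at least $h_G$ on $J$, so each free place always
holds at least $w\ell$ tokens. No step is therefore blocked (there are no steps
if $\ell=0$), and $x\reach y$.
\end{proof}

The next lemma is an instance of Rackoff's induction~\cite{rackoff}.

\begin{lemma}[Reaching a Large Marking]
\label{lem:pump}
From an unfolding $G$ one can compute a number $f_G$ with the following
property. Suppose that a run from $x$ follows a walk of $G$ from $\bar x$, and
that each free place holds at least $f_G$ tokens at some moment of this run.
Then some walk from $\bar x$, of length at most $f_G$, can be fired from $x$
and leads to an $h_G$-large marking. The same holds, with the same numbers,
when $N$ and $G$ are reversed.
\end{lemma}

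\begin{proof}
Let $g$ be the number of vertices. Put $\ell_0\defeq0$, $c_0\defeq h_G$ and,
for $i\geqslant1$,
\[
c_i\defeq h_G+w\ell_{i-1},\qquad \ell_i\defeq g\,(c_i)^{i}+\ell_{i-1}.
\]
For $K\subseteq J$, a \emph{$K$-run} is a walk of $G$ fired from a vector of
$\Nat^K$ in the net restricted to $K$. We prove the following by induction on
$i=|K|$. If each place of $K$ holds at least $c_i$ tokens somewhere along a
$K$-run, then some $K$-run with the same initial vertex and vector, of length
at most $\ell_i$, ends with at least $h_G$ tokens in all places of $K$.

For $i=0$, take the empty walk. Otherwise, cut the run at the first moment when
some $p\in K$ holds at least $c_i$ tokens. At most $g\,(c_i)^i$ pairs (vertex,
vector) can occur strictly before the cut, so removing loops shortens the
prefix to at most that length. Each other place of $K$ holds at least
$c_i\geqslant c_{i-1}$ tokens somewhere in the suffix. The induction hypothesis
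for $K\setminus\{p\}$ thus replaces the suffix by a walk of length at most
$\ell_{i-1}$. Since $p$ enters this walk with at least $h_G+w\ell_{i-1}$
tokens, it blocks no step and ends with at least $h_G$ tokens.

Now take $K=J$ and $f_G\defeq h_G+w\ell_{|J|}$, which is at least $c_{|J|}$ and
$\ell_{|J|}$. The argument applies unchanged after reversal, which preserves
$g$, $w$ and $J$.
\end{proof}

\begin{proposition}[Mutual Reachability is Effectively Presburger]
\label{prop:mutual}
Given a Petri net, one can compute a Presburger formula for $\sim$.
\end{proposition}

\begin{proof}
Let $d\defeq|P|$ and $k_0\defeq1$. For $i=0,\dots,d$, let $\mathcal G_i$ be the
finite set of unfoldings whose vertices have all their entries below $k_i$, and
compute $k_{i+1}>k_i$ such that $k_{i+1}\geqslant f_G$ for all
$G\in\mathcal G_i$. Let $D$ be reachability in at most $k_{d+1}$ steps, and put
\[
R\defeq\bigcup_{G\in\mathcal G_d}D;R_G;D .
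\]
This is a Presburger relation included in $\reach$. We show that it contains
$\sim$, which gives ${\sim}=R\cap R^{-1}$.

Take a cycle $x\reach y\reach x$, and let $\mu(p)$ be the largest content of
place $p$ along it. One of the $d+1$ intervals $[k_i,k_{i+1})$ contains none of
the $d$ numbers $\mu(p)$. Declare $p$ free when $\mu(p)\geqslant k_{i+1}$.
Restricted to the other places, the markings and steps of the cycle form an
unfolding $G\in\mathcal G_i\subseteq\mathcal G_d$, and $\mu(p)\geqslant f_G$
for all free $p$. Apply Lemma~\ref{lem:pump} to the cycle, read forwards from
$x$ and then backwards from $y$. We obtain $h_G$-large markings $x',y'$ and
runs $x\xrightarrow{\alpha}x'$ and $y'\xrightarrow{\beta}y$, of length at most
$k_{d+1}$, that follow walks of $G$. In $G$, undo $\alpha$, follow the part of
the cycle from $x$ to $y$, and undo $\beta$. This walk leads from $\bar x'$ to
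$\bar y'$ with displacement $y'-x'$. So $(x',y')\in R_G$ by
Lemma~\ref{lem:connect}, and $(x,y)\in R$.
\end{proof}

\section{Checking a candidate state space}
\label{sec:test}

We now decide whether $S=\back(I)$, given a net $N$ and Presburger sets $I$ and
$S$. The arrows $\to$ and $\reach$ always refer to $N$.

\subsection{Components up to periods}

For a finite set $V\subseteq\Nat^P$, let $N_V$ be $N$ with one more transition
for each $v\in V$, which consumes $v$ and produces nothing. We write $\sim_V$
for mutual reachability in $N_V$. By monotonicity, the new transitions can be
postponed to the end of a run. Therefore
\begin{equation}
\label{eq:postpone}
x\text{ reaches }y\text{ in }N_V\iff x\reach y+v\text{ for some }v\in V^*.
\end{equation}
Given a Presburger set $X$ with a presentation $\bigcup_k(b_k+V_k^*)$, we
define
\[
\Phi(X)\defeq\bigcup_k\,\{x\mid\exists y\in b_k+V_k^*\,.\ x\sim_{V_k}y\}.
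\]
This set may depend on the presentation, and any choice will do. By
Proposition~\ref{prop:mutual}, it is Presburger and computable. By
Equation~\eqref{eq:postpone}, we have
\begin{equation}
\label{eq:sound}
\Phi(X)\subseteq\back(X).
\end{equation}

A finite nonempty graph has a bottom component. The next lemma is our
substitute for this fact.

\begin{lemma}[Bottom Component up to Periods]
\label{lem:bottom}
Let $X=\bigcup_k(b_k+V_k^*)$ be a presentation, and let $U$ be a nonempty set
of markings, each of which can reach $U\cap X$. Then there are $k$ and
$y\in U\cap(b_k+V_k^*)$ such that $z\sim_{V_k}y$ for every $z\in U$ reachable
from $y$.
\end{lemma}

\begin{proof}
Otherwise, we can build an infinite sequence
$y_1\reach z_1\reach y_2\reach z_2\reach\cdots$ of markings of $U$, with
$y_n\in b_{k_n}+V_{k_n}^*$ and $z_n\not\sim_{V_{k_n}}y_n$. Some index $k$
occurs infinitely often. By~\eqref{eq:dickson}, there are $m<n$ with
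$k_m=k_n=k$ and $y_n-y_m\in V_k^*$. Then $y_m\reach z_m\reach y_n$, and $y_n$
reaches $y_m$ in $N_{V_k}$. Hence $z_m\sim_{V_k}y_m$, a contradiction.
\end{proof}

\subsection{The exit criterion}

If $S=\back(I)$, then $S$ contains $I$ and is \emph{closed under predecessors},
meaning that $x\to y$ and $y\in S$ imply $x\in S$. Both conditions are
Presburger sentences. Fix a presentation $S=\bigcup_jL_j$ with
$L_j=b_j+V_j^*$, and define the sets of \emph{exits}
\[
X_j\defeq I\cup\{z\mid\exists z'\in S\,.\ z\to z'\ \wedge\
z\not\sim_{V_j}z'\}.
\]
They are Presburger and computable, by Proposition~\ref{prop:mutual}.

\begin{theorem}[Exit Criterion]
\label{th:exit}
Let $I\subseteq S$ be Presburger sets, with $S$ closed under predecessors. Then
$S=\back(I)$ if and only if $L_j\subseteq\Phi(\Phi(X_j))$ for all $j$.
\end{theorem}

\begin{proof}
\textbf{The condition is sufficient.} The assumptions give
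$\back(I)\subseteq S$. Suppose that $U\defeq S\setminus\back(I)$ is nonempty.
Lemma~\ref{lem:bottom}, with $X=S$, yields an index $j$ and a marking
$y\in U\cap L_j$. Any marking of $S$ reachable from $y$ lies in $U$, and is
therefore $\sim_{V_j}$-equivalent to $y$. Since $y\in\Phi(\Phi(X_j))$, two uses
of~\eqref{eq:sound} give $y\reach z$ for some $z\in X_j$. We have $z\notin I$,
so there is a step $z\to z'$ with $z'\in S$ and $z\not\sim_{V_j}z'$. By
closure, $z\in S$ as well. Thus $z$ and $z'$ are both equivalent to $y$, a
contradiction.

\medskip\noindent
\textbf{The condition is necessary.} Assume $S=\back(I)$, take $x\in L_j$, and
put
\[
U\defeq\{z\mid x\reach z\text{ and }z\sim_{V_j}x\}.
\]
This set contains $x$. By~\eqref{eq:postpone}, each of its markings can reach
$x+V_j^*\subseteq S$, and hence has a run to $I$. Such a run lies within $S$,
and all its markings are reachable from $x$. If it stays in $U$, it ends in
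$U\cap I$. If not, its first step out of $U$ changes the $\sim_{V_j}$-class, so
this step starts from an exit. In both cases the run meets $U\cap X_j$.

Lemma~\ref{lem:bottom}, with $X=X_j$, now yields $y\in U$ such that every
marking of $U$ reachable from $y$ belongs to $\Phi(X_j)$. Since $y\in U$, we
have $x\reach y\reach x+v$ for some $v\in V_j^*$. By monotonicity,
\[
x\reach y\reach x+v\reach x+2v\reach\cdots
\]
All the markings $x+nv$ with $n\geqslant1$ lie in $U$ and are reachable from
$y$, so they belong to $\Phi(X_j)$. For infinitely many $n$, they fall in the
same linear set $c+W^*$ of the presentation of $\Phi(X_j)$.
By~\eqref{eq:dickson}, there are $1\leqslant m<n$ such that $x+mv\in c+W^*$ and
$(n-m)v\in W^*$. Then
\[
x\reach x+mv\reach x+m(n-m)v ,
\]
and the last marking reaches $x$ in $N_W$. Hence $x\sim_W x+mv$, which shows
that $x\in\Phi(\Phi(X_j))$.
\end{proof}

Each inclusion $L_j\subseteq\Phi(\Phi(X_j))$ is a Presburger sentence that we
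can compute. This gives the test we were looking for.

\begin{corollary}[Checking a Candidate]
\label{cor:test}
Given a Petri net and Presburger sets $I$ and $S$, one can decide whether
$S=\back(I)$.
\end{corollary}

As an illustration, consider a net with one place and two transitions: $t_1$
adds a token, and $t_2$ consumes two tokens and returns one. Take $I=\{1\}$ and
$S=\Nat$, presented as $0+\{1\}^*$. All markings are
$\sim_{\{1\}}$-equivalent, so the set of exits is $X=\{1\}$. We find
$\Phi(X)=1+\{1\}^*$ and $\Phi(\Phi(X))=\Nat$. The test succeeds, and one
application of $\Phi$ would not have been enough. If we delete $t_2$, then
$\Phi(\Phi(X))=\{1\}$ and the test fails, as it should since now
$\back(I)=\{0,1\}$.

\section{Decidability}
\label{sec:decidability}

We can now prove the main theorem of~\cite{source}.

\begin{theorem}[Parametric $E$-Equivalence is Decidable]
\label{th:main}
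Given labeled Petri nets $N_1,N_2$ and Presburger formulas $C_1,C_2,E$, one can
decide whether $(N_1,C_1)\preduc_E(N_2,C_2)$.
\end{theorem}

\begin{proof}
For $i=1,2$, let $M_i$ be the net whose places are two disjoint copies of
$P_i$, and whose transitions are the silent transitions of $N_i$, reversed and
acting on the second copy only. Put $I_i\defeq\{(m,m)\mid m\in C_i\}$. The
first copy never changes, so $(m,m')$ can reach $I_i$ in $M_i$ exactly when
$m\in C_i$ and $m\wtrans{\epsilon}m'$ in $N_i$. In other words,
$\back(I_i)=\tau_i^*$.

We can thus decide whether $\tau_i^*=Q_i$, by Corollary~\ref{cor:test}. If one
of the two equalities fails, so does the equivalence, by
Lemma~\ref{lem:candidate}. Otherwise, $Q_1$ and $Q_2$ provide formulas for
$\tau_1^*$ and $\tau_2^*$, and Lemma~\ref{lem:encoding} applies.
\end{proof}

\subsubsection*{An elementary upper bound}

The crude estimates of Sect.~\ref{sec:mutual} are not meant to give a good
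running time. For the next corollary, and only there, we import two quantitative
results. \emph{Elementary} means bounded by a tower of exponentials of fixed
height.
\begin{itemize}
\item[(a)] A Presburger formula for the mutual reachability relation of a net
can be computed in elementary time~\cite[Theorem~10, with Lemmas~5, 7
and~9]{compiling}.
\item[(b)] A presentation of a Presburger set can be computed from a formula,
and a Presburger sentence can be decided, in elementary time~\cite{chm}.
\end{itemize}

\begin{corollary}[Elementary Complexity]
The problems of Corollary~\ref{cor:test} and Theorem~\ref{th:main} can be
solved in elementary time.
\end{corollary}

\begin{proof}
The test of Sect.~\ref{sec:test} has three stages, which compute the sets
$X_j$, then the sets $\Phi(X_j)$, and then the sets $\Phi(\Phi(X_j))$. Each
stage turns its input formulas into presentations by~(b), and calls~(a) once
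for each linear set obtained. It is therefore elementary in the size of its
input, and a composition of three such stages is elementary. The resulting
sentences are decided by~(b). Theorem~\ref{th:main} uses this test twice, on
inputs of polynomial size, and then decides the polynomial-size sentences of
Lemma~\ref{lem:encoding}.
\end{proof}

\section{Conclusion}

A statement of parametric equivalence comes with its own candidates for the
silent relations, so these relations only have to be verified. We have shown
that mutual reachability and Dickson's lemma suffice for this verification. The
resulting upper bound places the problem strictly below Petri net reachability,
which is not elementary~\cite{nonelementary}. We have not tried to optimize the
height of the tower, and we make no claim that our procedure is faster in
practice than the acceleration-based tool of~\cite{source}.

\begin{thebibliography}{99}

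\bibitem{counting}
Berthomieu B, Le Botlan D, Dal Zilio S. Counting Petri net markings from
reduction equations. \emph{International Journal on Software Tools for
Technology Transfer}, 2020. \textbf{22}(2):163--181.

\bibitem{fi2022}
Amat N, Berthomieu B, Dal Zilio S. A Polyhedral Abstraction for Petri Nets and
its Application to SMT-Based Model Checking. \emph{Fundamenta Informaticae},
2022. \textbf{187}(2-4):103--138.

\bibitem{source}
Amat N, Dal Zilio S, Le Botlan D. On the Complexity of Proving Polyhedral
Reductions. \emph{Fundamenta Informaticae}, 2024. \textbf{192}(3-4).
arXiv:2306.01466.

\bibitem{hauschildt}
Hauschildt D. Semilinearity of the reachability set is decidable for Petri
nets. PhD Thesis, University of Hamburg, 1990.

\bibitem{lambert}
Lambert JL. Vector addition systems and semi-linearity. Universit\'e
Paris-Nord, 1990.

\bibitem{flat}
Leroux J. Presburger Vector Addition Systems. In: Logic in Computer Science
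(LICS), 2013, pp.~23--32.

\bibitem{accel}
Finkel A, Leroux J. How to Compose Presburger-Accelerations: Applications to
Broadcast Protocols. In: FSTTCS, volume 2556 of \emph{LNCS}. Springer, 2002.

\bibitem{geometry}
Guttenberg R, Raskin M, Esparza J. Geometry of Reachability Sets of Vector
Addition Systems. In: Concurrency Theory (CONCUR), 2023. arXiv:2211.02889.

\bibitem{forward}
Bizi\`ere C, Leroux J, Sutre G. A Forward-Only Construction of Semilinear
Inductive Invariants for VAS. 2026. arXiv:2606.27166.

\bibitem{reversible}
Leroux J. Vector Addition System Reversible Reachability Problem. \emph{Logical
Methods in Computer Science}, 2013. \textbf{9}(1). arXiv:1301.4874.

\bibitem{compiling}
Leroux J. Compiling Petri Net Mutual Reachability in Presburger. 2022.
arXiv:2210.09931.

\bibitem{rackoff}
Rackoff C. The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science}, 1978. \textbf{6}(2):223--231.

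\bibitem{homespace}
Jan\v{c}ar P, Leroux J. On the Home-Space Problem for Petri Nets and its
Ackermannian Complexity. \emph{Logical Methods in Computer Science}, 2024.
\textbf{20}(4):23:1--23:23. arXiv:2207.02697.

\bibitem{homestates}
Best E, Esparza J. Existence of home states in Petri nets is decidable.
\emph{Information Processing Letters}, 2016. \textbf{116}(6):423--427.

\bibitem{protocols}
Esparza J, Ganty P, Leroux J, Majumdar R. Verification of population protocols.
\emph{Acta Informatica}, 2017. \textbf{54}(2):191--215.

\bibitem{presburger}
Presburger M, Jacquette D. On the completeness of a certain system of
arithmetic of whole numbers in which addition occurs as the only operation.
\emph{History and Philosophy of Logic}, 1991. \textbf{12}(2):225--233.

\bibitem{ginsburg}
Ginsburg S, Spanier E. Semigroups, Presburger formulas, and languages.
\emph{Pacific Journal of Mathematics}, 1966. \textbf{16}(2):285--296.

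\bibitem{dickson}
Dickson LE. Finiteness of the odd perfect and primitive abundant numbers with
$n$ distinct prime factors. \emph{American Journal of Mathematics}, 1913.
\textbf{35}(4):413--422.

\bibitem{chm}
Chistikov D, Haase C, Mansutti A. Geometric decision procedures and the VC
dimension of linear arithmetic theories. In: Logic in Computer Science (LICS),
2022.

\bibitem{nonelementary}
Czerwi\'nski W, Lasota S, Lazi\'c R, Leroux J, Mazowiecki F. The Reachability
Problem for Petri Nets is Not Elementary. \emph{Journal of the ACM}, 2021.
\textbf{68}(1). arXiv:1809.07115.

\end{thebibliography}

\end{document}
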